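# How Many Components Does L1-norm Kernel PCA Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well L1-norm kernel PCA reconstructs the data. Its objective measures spread and does not mention reconstruction error. Nevertheless, we prove that on every data set, $O(k/\sqrt\varepsilon+k\log k)$ globally optimal components, extracted by deflation, bring the sum of distances within a factor $1+\varepsilon$ of that of the best $k$-dimensional subspace. The term $k/\sqrt\varepsilon$ is necessary. With the fixed-point algorithm of Kim and Klabjan, the worst-case number is instead $\Theta(k^2/\varepsilon)$. For bounded kernels, the orders $k/\sqrt\varepsilon$ and $k^2/\varepsilon$ are also sharp for explained variance, and we find the worst-case spectral norm left by exact deflation, including its leading constant. Finally, although optimal components are NP-hard to compute, we give a restart rule that attains their distance and variance guarantees in polynomial time.

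## 1 Introduction

Principal component analysis (PCA) can be defined by maximizing variance or by minimizing reconstruction error. With the $L_2$-norm the two definitions agree. They no longer agree when the $L_1$-norm is used to limit the influence of outliers.

Kim and Klabjan [1] study the variance maximization version in a kernel feature space. Each component is encoded by a sign vector $c$, and the next component is computed from the deflated kernel matrix
$$K-\frac{(Kc)(Kc)^T}{c^TKc}.$$
Their analysis concerns one component. In applications, however, a list of components stands in for the data. We therefore ask how long this list must be to represent the data as well as the best $k$-dimensional subspace. The answer depends on how the sign vectors are chosen.

**Exact deflation.** Each sign vector maximizes $c^TKc$ for the current matrix. This is the method that the formulation defines.

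**Fixed-point deflation.** Each sign vector is found by the algorithm of [1], which we call Algorithm 1. It starts from the best normalized observation and iterates $c\leftarrow\operatorname{sgn}(Kc)$.

Our contributions are as follows.

1. We obtain the worst-case results in the table below. The first row needs no assumption on the data, and the others assume $K_{ii}\le1$. The lower bounds in the first two rows hold for $\varepsilon\le1/200$. No entry depends on the sample size or the dimension.

| | Exact deflation | Algorithm 1 |
|---|---|---|
| Components to bring the sum of distances within a factor $1+\varepsilon$ of the rank-$k$ optimum | $\Omega(k/\sqrt\varepsilon)$ and $O(k/\sqrt\varepsilon+k\log k)$ | $\Theta(k^2/\varepsilon)$ |
| Components to bring the explained variance within $\varepsilon$ of the rank-$k$ optimum | $\Theta(k/\sqrt\varepsilon)$ | $\Theta(k^2/\varepsilon)$ |
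| Largest residual variance in any direction after $p$ components | $(\frac12+o(1))\frac{\ln p}{p}$ | $\Theta(p^{-1/2})$ |

2. We add a restart rule to Algorithm 1 that attains the upper bounds of exact deflation in the first two rows. It makes at most $1+\varepsilon^{-1/2}$ restarts per component.

3. We show that the rate $k/\sqrt\varepsilon$ does not follow from a good objective value. Solving every step within a fixed factor of optimality can require $\Omega(k/\varepsilon)$ components, as can every method that projects onto selected observations.

Section 2 discusses earlier work, and Section 3 defines the error measures. Section 4 derives the main inequality and the restart rule. Section 5 proves the upper bounds, and Section 6 gives the examples behind the lower bounds.

## 2 Related Work

The sign iteration for $L_1$-norm PCA is studied in [2], [3] and, for kernels, in [1]. Exact algorithms are given in [4] and a bit-flipping search in [5]. The one-component problem is NP-hard, and semidefinite programming approximates it within any factor below $\sqrt{2/\pi}$ [6]. Deflation by sign vectors is also the centroid method of factor analysis. Its $L_1$ optimality is shown in [7], and its relation to the singular value decomposition is examined in [8]. The guarantees in these works concern the objective or the iteration. To our knowledge, none bounds the reconstruction error by a multiple of the rank-$k$ optimum.

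Minimizing the sum of distances to a subspace is known as $R_1$-norm PCA [9] and is NP-hard [10]. A sample of $\operatorname{poly}(k/\varepsilon)$ observations spans a near-optimal subspace [11], and $O((k/\varepsilon)\log(1/\varepsilon))$ suitable observations always exist [12]. For squared error, randomly pivoted Cholesky needs $k/\varepsilon$ columns plus a logarithmic multiple of $k$ [13], and column selection needs $\Omega(k/\varepsilon)$ [14]. These methods are designed for reconstruction. We analyze a method with a different objective, which has no knowledge of $k$, and find a better dependence on $\varepsilon$ than any selection of observations allows.

Exact deflation is the greedy reduced basis algorithm [15], [16] applied to the set of signed averages of the data. That theory transfers decay rates of Kolmogorov widths up to constants, but it does not give a factor $1+\varepsilon$. Our Lemma 4 adapts the determinant argument of [16], and our two-phase error recursion resembles the analysis in [13].

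Our main inequality, Lemma 3, compares a sign vector with fractional changes of many signs. The comparison with a change of one sign goes back to Bang [17] and is the optimality condition of [5]. Lemma 2 is the fourth moment method of [18], used as in [19].

## 3 Deflation and Error Formulations

Let $\phi_1,\dots,\phi_n$ be the mapped observations in a real Hilbert space, with $K_{ij}=\langle\phi_i,\phi_j\rangle$. We write $\mathbb E$ for the average over observations and $\circ$ for the entrywise product, and we set $\operatorname{sgn}0=1$. Matrix norms are spectral unless stated otherwise. Throughout, $k\ge1$ and $0<\varepsilon\le1$.

At each stage we have residuals $\psi_i$, initially equal to $\phi_i$, with Gram matrix $G$. For $d\in[-1,1]^n$, define
$$f(x)=\mathbb E|\langle\psi,x\rangle|,\qquad y(d)=\mathbb E[d\,\psi],$$
so that $\|y(d)\|^2=d^TGd/n^2$. For every unit vector $x$,
$$\langle y(d),x\rangle\le f(x)\le\|y(c_x)\|,\qquad (c_x)_i=\operatorname{sgn}\langle\psi_i,x\rangle. \tag{1}$$
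Hence the maximum of $f$ on the unit sphere equals the maximum of $\|y\|$ on $[-1,1]^n$, and a sign vector attains it. Taking $x$ parallel to $y(d)$ also gives
$$\|y(\operatorname{sgn}(Gd))\|\ge\|y(d)\|. \tag{2}$$

A deflation step chooses $c\in\{-1,1\}^n$, sets
$$\lambda=\|y(c)\|>0,\qquad x=y(c)/\lambda,$$
and replaces $\psi_i$ by $\psi_i-\langle\psi_i,x\rangle x$. This is the kernel update of Section 1. We denote the choices at step $j$ by $c^j,\lambda_j,x_j$, the resulting residuals by $\psi^j$, and their Gram matrix by $K^{(j)}$. The vectors $x_j$ are orthonormal. If all residuals vanish, the run stops and all later errors are zero.

We measure the first $p$ components by
$$W_p=\mathbb E\|\psi^p\|,\qquad V_p=\sum_{j=1}^p\mathbb E\langle\phi,x_j\rangle^2.$$
The benchmarks are
$$R_k=\min_{\dim U\le k}\mathbb E\operatorname{dist}(\phi,U),\qquad S_k=\text{the sum of the $k$ largest eigenvalues of }K/n.$$
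The **distance target** is $W_p\le(1+\varepsilon)R_k$. The **variance target** is $V_p\ge S_k-\varepsilon$, and we consider it only when all $K_{ii}\le1$.

To treat both targets together, we attach a radius $r_i\ge\|\psi_i\|$ to each current residual. We take $r_i=\|\psi_i\|$ for distance and $r_i=1$ for variance. Observations with $r_i=0$ contribute zero to all averages and are omitted from matrices. Define
$$\rho=\mathbb E r,\qquad M=\mathbb E\Big[\frac{\psi\psi^T}{r}\Big],\qquad v=v(c)=\mathbb E\Big[\frac{\langle\psi,x\rangle^2}{r}\Big],$$
and let $s$ be the sum of the $k$ largest eigenvalues of $M$. By (1) and the Cauchy–Schwarz inequality,
$$\lambda\le f(x)\le\sqrt{\rho v}. \tag{3}$$
The next proposition shows that $s$ bounds the remaining gap and that $v$ measures the progress of a step.

**Proposition 1.** *Suppose that $j$ steps have been made. With the distance radii,*
$$\rho=W_j,\qquad W_j-R_k\le s,\qquad W_j-W_{j+1}\ge v/2.$$
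*With the variance radii,*
$$\rho=1,\qquad S_k-V_j\le s,\qquad V_{j+1}-V_j=v.$$

*Proof.* For $0\le u\le r$ and $r>0$,
$$\frac{u^2}{2r}\le r-\sqrt{r^2-u^2}\le\frac{u^2}{r}.$$
The left inequality, with $u=|\langle\psi_i,x\rangle|$, gives $W_j-W_{j+1}\ge v/2$.

Let $U$ attain $R_k$, and let $U'$ be its projection onto the orthogonal complement of $x_1,\dots,x_j$. Then $\dim U'\le k$ and $\operatorname{dist}(\psi_i,U')\le\operatorname{dist}(\phi_i,U)$. The right inequality, with $u=\|P_{U'}\psi_i\|$, gives
$$W_j-R_k\le\operatorname{tr}(P_{U'}M)\le s.$$

For variance, $(K-K^{(j)})/n$ is positive semidefinite with trace $V_j$. The sum of the $k$ largest eigenvalues is subadditive, so $S_k\le s+V_j$. The remaining claims follow from the definitions. ∎

## 4 Algorithm

We first recall the algorithm of [1], which terminates after finitely many iterations.

> **Algorithm 1** (Kim and Klabjan)
>
> 1. Among the indices with $G_{jj}>0$, choose $j^*$ maximizing $\sum_i|G_{ij}|/\sqrt{G_{jj}}$.
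> 2. Set $c_i=\operatorname{sgn}(G_{ij^*})$.
> 3. Repeat $c\leftarrow\operatorname{sgn}(Gc)$ until $y(c)$ no longer changes.

The score in line 1 is a row-sum bound on an eigenvalue. This gives a first guarantee.

**Lemma 1.** *For either choice of radii, every iterate of Algorithm 1 satisfies*
$$\lambda\ge\|M\|\ge\frac sk,\qquad v\ge\frac{s^2}{k^2\rho}.$$

*Proof.* Let $D=\operatorname{diag}(r_i)$. The nonzero eigenvalues of $M$ are those of $D^{-1/2}GD^{-1/2}/n$, and hence those of $D^{-1}G/n$. Therefore
$$\|M\|\le\max_j\frac{\sum_i|G_{ij}|}{nr_j}\le f\Big(\frac{\psi_{j^*}}{\|\psi_{j^*}\|}\Big)\le\lambda,$$
where the last step uses (1) and (2). The bound on $v$ follows from (3). ∎

The idea for a better bound is as follows. Suppose that a group of observations has substantial structure in a $k$-dimensional subspace but small scores along $x$. Giving up their current signs then costs little. We can assign them signs suited to that subspace, and one of the two orientations of the new signs increases the objective. A global optimum must therefore give such a group large scores.

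To make this precise, let $e_1,\dots,e_{k'}$ be leading orthonormal eigenvectors of $M$, where $k'=\min(k,\operatorname{rank}M)$. Let $u_i$ be the norm of the projection of $\psi_i$ onto their span. We describe the group by the weights
$$w_i=u_i/r_i\in[0,1],$$
with $w_i=0$ if $r_i=0$. Note that $\mathbb E[wu]=s$.

**Lemma 2.** *There is a sign vector $b$ with $\|y(w\circ b)\|^2\ge s^2/(3k)$. It can be found among $O(k^2)$ explicit candidates.*

*Proof.* Let $\zeta=\sum_l\zeta_le_l$, where the $\zeta_l$ are four-wise independent uniform signs. Such signs can be constructed on a sample space of size $O(k^2)$ [20].

For fixed $i$, the variable $\langle\psi_i,\zeta\rangle$ has second moment $u_i^2$ and fourth moment at most $3u_i^4$. By Hölder's inequality, its absolute value has mean at least $u_i/\sqrt3$. Thus some outcome $\zeta$ satisfies
$$\mathbb E\big[w|\langle\psi,\zeta\rangle|\big]\ge s/\sqrt3.$$
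For $b_i=\operatorname{sgn}\langle\psi_i,\zeta\rangle$, the left side equals $\langle y(w\circ b),\zeta\rangle$. The claim follows from $\|\zeta\|\le\sqrt k$. ∎

**Lemma 3.** *Let $c$ be any sign vector with $y(c)\neq0$, and put*
$$d^\pm=(1-w)\circ c\pm w\circ b\in[-1,1]^n.$$
*Then*
$$\max_\pm\|y(d^\pm)\|^2\ge\lambda^2+\frac{s^2}{3k}-2v\sqrt{\rho s}.$$

*Proof.* By the parallelogram law, the average of the two squared norms is
$$\|y(c)-y(w\circ c)\|^2+\|y(w\circ b)\|^2.$$
The second term is at least $s^2/(3k)$. With $h_i=|\langle\psi_i,x\rangle|$, the first is at least
$$\lambda^2-2\lambda\langle x,y(w\circ c)\rangle\ge\lambda^2-2\lambda\,\mathbb E[wh].$$
The Cauchy–Schwarz inequality gives $\mathbb E[wh]=\mathbb E[uh/r]\le\sqrt{sv}$, and (3) gives $\lambda\le\sqrt{\rho v}$. ∎

At a global optimum, neither $d^+$ nor $d^-$ can improve on $c$. We obtain the following corollary.

**Corollary 1.** *Every step of exact deflation satisfies $v\ge s^{3/2}/(6k\sqrt\rho)$.*

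Unlike global optimality, this inequality is easy to test. When it fails by a factor of two, Lemma 3 supplies a better starting point.

> **Algorithm 2** (one component, with restarts)
>
> **Input:** $G$, $k$, $\varepsilon$ and the radii of the chosen target.
>
> 1. Compute $\rho$ and $s$. If $s\le\varepsilon\rho/2$, stop extracting components.
> 2. Compute $w$ and $b$, and obtain $c$ from Algorithm 1.
> 3. While $v(c)<s^{3/2}/(12k\sqrt\rho)$, let $d$ be the one of $d^\pm$ with larger $d^TGd$. Set $c=\operatorname{sgn}(Gd)$ and run line 3 of Algorithm 1.
> 4. Output $c$.

**Proposition 2.** *If Algorithm 2 stops in line 1, the target has been reached. Otherwise it makes at most $1+\varepsilon^{-1/2}$ restarts, and its output satisfies*
$$\lambda\ge\frac sk,\qquad v\ge\frac{s^{3/2}}{12k\sqrt\rho}. \tag{4}$$

*Proof.* If $s\le\varepsilon\rho/2$, Proposition 1 gives $W_j\le R_k/(1-\varepsilon/2)\le(1+\varepsilon)R_k$ for distance, and $S_k-V_j\le\varepsilon/2$ for variance.

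Otherwise, by Lemma 3 and (2), each restart increases $\lambda^2$ by at least $s^2/(6k)$. By (3), a restart occurs only when $\lambda^2<s^{3/2}\sqrt\rho/(12k)$. The number of restarts is thus at most
$$1+\tfrac12\sqrt{\rho/s}\le1+\varepsilon^{-1/2}.$$
The bounds (4) follow from Lemma 1 and the exit condition. ∎

The algorithm needs only $G$. If $z_l$ is a unit eigenvector of $D^{-1/2}GD^{-1/2}/n$ with eigenvalue $\mu_l>0$, the corresponding eigenvector $e_l$ of $M$ satisfies $\langle\psi_i,e_l\rangle=\sqrt{n\mu_lr_i}\,z_{li}$. Also, $\langle\psi_i,x\rangle=(Gc)_i/\sqrt{c^TGc}$.

The sign iteration enters the proof only through (2), so it may be cut off after any number of steps. With a fixed cutoff, one component costs an $n\times n$ eigendecomposition, $O(nk^3)$ operations to find $b$, and $O(\varepsilon^{-1/2})$ matrix-vector products. This is the polynomial-time version, counted in real arithmetic with eigendecomposition as a primitive. Without a cutoff, the output is also a fixed point of the sign iteration.

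## 5 Approximation Analysis

The ratio $W_0/R_k$ can be arbitrarily large. Before iterating the one-step bounds, we show that deflation quickly loses its dependence on this ratio.

**Lemma 4.** *Suppose that every step satisfies $\lambda_j\ge(W_{j-1}-R_k)/k$. Then*
$$W_{2k}\le7k^{5/2}R_k,\qquad W_{9k^2}\le2R_k.$$

*Proof.* Write $R=R_k$. Fix $m>k$ and assume that $W_m>2R$. Then $W_{l-1}\le2k\lambda_l$ for all $l\le m$. Consider the $m\times m$ matrix
$$L_{tl}=\mathbb E[c^t\langle\phi,x_l\rangle].$$
For $l\ge t$ we may replace $\phi$ by $\psi^{t-1}$, which gives $L_{tl}=\lambda_t\langle x_t,x_l\rangle$. Thus $L$ is lower triangular with diagonal $\lambda_1,\dots,\lambda_m$. We bound its singular values $\sigma_1\ge\dots\ge\sigma_m$ in two ways.

First, $|L_{tl}|\le\mathbb E|\langle\psi^{l-1},x_l\rangle|\le W_{l-1}$. Hence $L=A\operatorname{diag}(W_0,\dots,W_{m-1})$ with $\|A\|\le m$. As the $W_l$ are non-increasing,
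$$\sigma_l\le mW_{l-1}\le2km\lambda_l. \tag{5}$$

Second, let $U$ attain $R$ and write $\phi_i=P_U\phi_i+\phi_i'$. This splits $L$ into a matrix of rank at most $k$ and the average over $i$ of the rank-one matrices $(c_i^t\langle\phi_i',x_l\rangle)_{t,l}$. The $i$th of these has nuclear norm at most $\sqrt m\|\phi_i'\|$. Therefore
$$\sum_{l>k}\sigma_l\le\sqrt m\,R. \tag{6}$$

In the identity $\prod_l\lambda_l=\prod_l\sigma_l$, apply (5) for $l\le k$, and apply (6) with the arithmetic-geometric mean inequality for $l>k$. Cancelling $\lambda_1\cdots\lambda_k$ gives
$$\prod_{l=k+1}^m\lambda_l\le(2km)^k\Big(\frac{\sqrt m\,R}{m-k}\Big)^{m-k}.$$
Each factor on the left is at least $(W_m-R)/k$, so
$$W_m-R\le\frac{k\sqrt m}{m-k}\,(2km)^{k/(m-k)}R.$$
For $m=2k$, the right side is $4\sqrt2\,k^{5/2}R$, which proves the first claim. For $m=9k^2$, it is at most $\frac38(18k^3)^{1/(8k)}R\le\frac34R$. This contradicts $W_m>2R$ and proves the second claim. ∎

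By Proposition 1 and Lemma 1, the hypothesis holds for Algorithm 1. It therefore holds for every rule whose objective value is at least as large on the same residuals, including exact deflation and Algorithm 2.

We also use a consequence of the convexity of $z\mapsto z^{-\beta}$. For $a,\beta,z>0$,
$$0<z'\le z-az^{1+\beta}\quad\Longrightarrow\quad (z')^{-\beta}\ge z^{-\beta}+a\beta. \tag{7}$$

**Theorem 1.** *On every data set, exact deflation and Algorithm 2 reach the distance target with at most*
$$\frac{68k}{\sqrt\varepsilon}+85k\ln(3k)$$
*components. If all $K_{ii}\le1$, they reach the variance target with at most $\lceil24k/\sqrt\varepsilon\rceil$ components.*

*Proof.* Until the target is reached, both rules satisfy (4), by Lemma 1, Corollary 1 and Proposition 2.

If $R_k=0$, Lemma 4 gives $W_{2k}=0$. Otherwise put $\Delta_j=W_j/R_k-1$. While $\Delta_j>\varepsilon$, Proposition 1 and (4) give
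$$\Delta_{j+1}\le\Delta_j-\frac{\Delta_j^{3/2}}{24k\sqrt{1+\Delta_j}}\le\Delta_j-\frac{\min\{\Delta_j,\Delta_j^{3/2}\}}{34k}.$$
By Lemma 4, $\Delta_{2k}\le7k^{5/2}$. After at most $\lceil34k\ln(7k^{5/2})\rceil$ further steps, we have $\Delta_j\le1$. From then on, (7) shows that each step either reaches the target or increases $\Delta_j^{-1/2}$ by at least $1/(68k)$. Thus $\lceil68k/\sqrt\varepsilon\rceil$ more steps suffice. The three counts sum to at most the stated bound.

For variance, put $\Delta_j=S_k-V_j$. Until the target is reached, $\Delta_{j+1}\le\Delta_j-\Delta_j^{3/2}/(12k)$, and (7) gives the result. ∎

Exact deflation does not depend on $k$ or $\varepsilon$, so one run satisfies Theorem 1 for all their values. The same is true of Algorithm 1 in the next theorem.

**Theorem 2.** *Deflation with Algorithm 1 reaches the distance target with at most $9k^2+\lceil4k^2/\varepsilon\rceil$ components. If all $K_{ii}\le1$, then for every $p\ge1$,*
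$$S_k-V_p\le\frac{k^2}{p},\qquad\frac{\|K^{(p)}\|}{n}\le\frac1{\sqrt p}.$$

*Proof.* Lemma 4 settles the case $R_k=0$. Otherwise it gives $\Delta_j=W_j/R_k-1\le1$ for $j\ge9k^2$. For such $j$, while $\Delta_j>0$, Proposition 1 and Lemma 1 give
$$\Delta_{j+1}\le\Delta_j-\Delta_j^2/(4k^2).$$
For $\Delta_j=S_k-V_j>0$ they give $\Delta_{j+1}\le\Delta_j-\Delta_j^2/k^2$ at every step. The first two claims follow from (7).

Finally, the matrices $K^{(j)}$ decrease in the semidefinite order. Lemma 1 with unit radii therefore gives $\lambda_j\ge\|K^{(p)}\|/n$ for $j\le p$. By (3), $\sum_{j\le p}\lambda_j^2\le V_p\le1$, which proves the last claim. ∎

For $L_2$-norm kernel PCA, the worst-case value of $\|K^{(p)}\|/n$ is $1/(p+1)$. Exact deflation loses only a logarithm.

**Theorem 3.** *If all $K_{ii}\le1$, exact deflation satisfies*
$$\frac{\|K^{(p)}\|}{n}\le\frac{\ln p+4}{2p}.$$

*Proof.* Let $e$ be a unit vector orthogonal to $x_1,\dots,x_p$, and put $g=|\langle\phi,e\rangle|$ and $h_j=|\langle\phi,x_j\rangle|$. It suffices to bound $\mathbb Eg^2$.

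At step $j$, optimality gives $f(x_j\pm te)\le\sqrt{1+t^2}\,f(x_j)$ for all $t>0$. We average over the two signs and use $\frac12(|a+b|+|a-b|)=\max(|a|,|b|)$ to obtain
$$\mathbb E(tg-h_j)_+\le(\sqrt{1+t^2}-1)\,\mathbb Eh_j.$$
For each observation, $\frac1p\sum_jh_j\le p^{-1/2}$. Averaging over $j$ and using convexity therefore gives
$$\mathbb E(tg-p^{-1/2})_+\le(\sqrt{1+t^2}-1)\,p^{-1/2}.$$
Divide by $t$ and set $z=1/(t\sqrt p)$. Then
$$\mathbb E(g-z)_+\le\sqrt{z^2+1/p}-z\le\min\Big\{\frac1{\sqrt p},\frac1{2pz}\Big\}.$$
Since $0\le g\le1$,
$$\mathbb Eg^2=2\int_0^1\mathbb E(g-z)_+\,dz\le\frac2p+\frac{\ln p}{2p}.\qquad∎$$

## 6 Worst-case Examples

In this section, we construct data on which the first $p$ components are known exactly. We describe each data set by a random vector with finitely many values and rational probabilities. Repeating each value in proportion to its probability gives the observations.

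Let $\xi$ be uniform on $\{-1,1\}^p$. Let $\omega$ and $\nu$ be uniform on the signed coordinate vectors of $\mathbb R^k$ and $\mathbb R^N$, with all three independent. We write vectors of $\mathbb R^p\oplus\mathbb R^k\oplus\mathbb R^N$ as $(x,z,t)$. The first block will attract all $p$ components, while the second is a better subspace. The third supplies error that neither can remove.

### 6.1 Exact Deflation

**Theorem 4.** *For all $p\ge k$, there are centered data with $K_{ii}=1$ on which every run of exact deflation satisfies*
$$W_p\ge\Big(1+\frac{k^2}{160p^2}\Big)R_k>0,\qquad S_k-V_p\ge\frac{k^2}{160p^2}.$$

*Proof.* Set
$$q=\frac{k^2}{16p^2},\qquad\delta=\sqrt{\frac q{10p}},\qquad\eta=\frac3{5\sqrt p},\qquad N>\delta^{-2},$$
and let
$$\phi=\begin{cases}(\delta\xi,\,0,\,\sqrt{1-q/10}\;\nu)&\text{with probability }1-q,\\(\eta\xi,\,\tfrac45\omega,\,0)&\text{with probability }q.\end{cases}$$
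For a unit vector $(x,z,t)$, the Cauchy–Schwarz inequality within each case gives
$$\begin{aligned}f(x,z,t)&\le(1-q)\sqrt{\delta^2\|x\|^2+\|t\|^2/N}+q\sqrt{\eta^2\|x\|^2+\frac{16\|z\|^2}{25k}}\\&\le(1-q)\delta+q\eta-\frac{\|z\|^2}{2\eta}\Big((1-q)\delta\eta-\frac{16q}{25k}\Big).\end{aligned}$$
The expression in large parentheses is positive, since $q\le1/16$ and
$$(1-q)\delta\eta=(1-q)\frac{12q}{5\sqrt{10}\,k}>\frac{0.7\,q}{k}.$$

The value $(1-q)\delta+q\eta$ is attained at each coordinate vector of the first block. Conversely, attaining it forces $z=0$ and $t=0$, and it forces $|\langle\xi,x\rangle|$ to be constant. Hence $x$ is a signed coordinate vector. Deflation deletes that coordinate, and the same argument applies to those that remain. After $p$ steps, exactly the first block has been deleted.

Using the second block as the competing subspace, we obtain
$$W_p=(1-q)\sqrt{1-q/10}+\tfrac45q\ge1-0.3q,\qquad R_k\le1-0.4q,$$
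and
$$V_p\le0.1q+0.36q,\qquad S_k\ge0.64q.$$
Both gaps are at least $q/10=k^2/(160p^2)$. Moreover, $0<R_k\le1$, since the data have rank greater than $k$. ∎

**Theorem 5.** *As $p\to\infty$, the supremum of $\|K^{(p)}\|/n$ over data with $K_{ii}\le1$ and runs of exact deflation is $(\frac12+o(1))\ln p/p$.*

*Proof.* Theorem 3 gives the upper bound. For the lower bound, let $\tau$ have density $\frac12(1+t^2)^{-3/2}$, a scaled Student law with two degrees of freedom. The functions $a\mapsto\mathbb E|a+\tau|$ and $a\mapsto\sqrt{a^2+1}$ are even, agree at zero and have the same second derivative. Hence
$$\mathbb E\max(|a|,|b\tau|)=\mathbb E|a+b\tau|=\sqrt{a^2+b^2}.$$

Fix $\theta\in(0,1)$ and let $T=\min\{\theta|\tau|,\sqrt{(1-\theta)p}\}$. Integration gives $\mathbb ET^2=\frac12\theta^2\ln p+O_\theta(1)$. Round the quantile function of $T$ down on a fine uniform grid and attach a random sign. This gives a symmetric variable $\tau'$ with finitely many values and rational probabilities, such that $|\tau'|\le T$ and $\mathbb E\tau'^2\ge\mathbb ET^2-1$.

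Take $\tau'$ independent of $\xi$, and let $\phi=\delta(\xi,\tau')\in\mathbb R^{p+1}$ with $\delta=\sqrt{\theta/p}$. Then $\|\phi\|^2\le\theta+\theta(1-\theta)\le1$, and
$$f(x,z)=\delta\,\mathbb E\max(|\langle\xi,x\rangle|,|z\tau'|)\le\delta\,\mathbb E\sqrt{\langle\xi,x\rangle^2+\theta^2z^2}\le\delta\sqrt{\|x\|^2+\theta^2z^2}.$$
As in Theorem 4, the only maximizers are the signed coordinate vectors of the first block, and exact deflation deletes that block. Therefore
$$\frac{\|K^{(p)}\|}{n}=\delta^2\,\mathbb E\tau'^2=\frac{\theta^3\ln p+O_\theta(1)}{2p}.$$
Letting $p\to\infty$ and then $\theta\to1$ completes the proof. ∎

### 6.2 Fixed-point Deflation

**Theorem 6.** *For all $p,k\ge1$, put $\gamma=\frac1{32}\min\{1,k^2/p\}$. There are centered data with $K_{ii}=1$ on which deflation with Algorithm 1 satisfies*
$$W_p\ge(1+\gamma)R_k>0,\qquad S_k-V_p\ge\gamma.$$
*There are also such data on which $\|K^{(p)}\|/n\ge1/(33\sqrt p)$. These statements hold however ties are broken.*

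*Proof.* Take a rational $q$ with $0<q\le\frac1{16}\min\{1,k/\sqrt p\}$. Set $\delta=2q/k$, $\beta=\sqrt{1-p\delta^2}$ and $N\ge k/q$. Note that $\sqrt p\,\delta\le1/8$. Let $\alpha\in\mathbb R^p$ be the positive unit vector with $\alpha_l$ proportional to $2^{-l}$, and let
$$\phi=\begin{cases}(\delta\xi,\,0,\,\beta\nu)&\text{with probability }1-9q/8\quad\text{(type A)},\\(\delta\xi,\,\beta\omega,\,0)&\text{with probability }q\quad\text{(type B)},\\(\alpha\circ\xi,\,0,\,0)&\text{with probability }q/8\quad\text{(type C)}.\end{cases}$$

Suppose that coordinates $1,\dots,l-1$ have been deleted, where $l\le p$. We show that coordinate $l$ is deleted next. Its mean absolute value is
$$m_l=(1-q/8)\delta+(q/8)\alpha_l\ge\tfrac{127}{128}\delta.$$
In every residual, coordinates $l,\dots,p$ are nonzero and non-increasing in absolute value.

A normalized residual $(x,0,0)$ of type C has $|x_l|>\sum_{j>l}|x_j|$ and $|x_l|\ge\sqrt3/2$. Its inner product with any residual therefore has the sign of $x_l\xi_l$, where $\xi$ belongs to that residual. It follows that
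$$f(x,0,0)=|x_l|\,m_l>0.86\,m_l.$$

A normalized residual $(x,z,t)$ of type A or B has $\|x\|\le\sqrt p\,\delta\le1/8$. The Cauchy–Schwarz inequality within each type gives $f(x,0,0)\le m_l/8$. The part $(0,z,t)$ has one nonzero coordinate, so
$$f(0,z,t)\le\max\{q/k,1/N\}=\delta/2.$$
Thus $f(x,z,t)<0.64\,m_l$.

The initialization must therefore choose type C, and the initial sign vector is $c=\pm\xi_l$. By independence of the signs, $y(c)$ is parallel to the $l$th coordinate vector. So $c$ is a fixed point, $Gc$ has no zero entry, and coordinate $l$ is deleted.

Now choose $q=2\gamma$, so that $p\delta^2\le q/4$. Then
$$W_p=(1-q/8)\beta\ge1-\tfrac38q,\qquad0<R_k\le1-q+q\sqrt p\,\delta\le1-\tfrac78q,$$
and
$$V_p\le p\delta^2+q/8\le\tfrac38q,\qquad S_k\ge q\beta^2\ge\tfrac{63}{64}q.$$
Both gaps are at least $q/2=\gamma$.

For the spectral norm, take instead $k=1$ and $q=1/(16\lceil\sqrt p\rceil)$. The second block remains, and its variance is $q\beta^2\ge1/(33\sqrt p)$. ∎

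### 6.3 Other Ways of Choosing Components

We finish by examining three alternatives to exact deflation. The first is to solve each step approximately.

**Proposition 3.** *For $p\ge k$ and rational $\theta\in(0,1]$, there are data with $R_k>0$ and a run of $p$ deflation steps such that every sign vector is a fixed point, every value $c^TGc$ is within a factor $1+\theta$ of optimal, and*
$$W_p\ge\Big(1+\frac{\theta k}{8p}\Big)R_k.$$

*Proof.* Use only types A and B above, with probabilities $1-q$ and $q$. Now take $q=\theta k/(4p)$, $p\delta^2=q/4$, $\beta=\sqrt{1-p\delta^2}$ and $N\ge\delta^{-2}$. At step $l$, choose the fixed point $c=\xi_l$, which has $\lambda=\delta$. For every unit vector,
$$f(x,z,t)\le\delta\sqrt{1-\|z\|^2}+\frac{q\|z\|}{\sqrt k}\le\sqrt{\delta^2+q^2/k}=\delta\sqrt{1+\theta}.$$
Finally, $W_p=\beta\ge1-q/4$, while $R_k\le1-q+q\sqrt q/2\le1-3q/4$. The gap is at least $q/2$. ∎

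The second alternative is to project onto $p$ selected observations. The example of [14] adapts to the distance target. Divide the observations into $k$ equal groups, and let $\phi_i$ be the normalized sum of a unit vector for its group and a unit vector of its own, all mutually orthogonal. Then $R_k\le1/\sqrt2$. If $m$ members of a group are selected, each other member has squared distance $\frac12(1+\frac1{m+1})$ from the selected span. By convexity, the mean distance is at least
$$\sqrt{\tfrac12\Big(1+\frac k{p+k}\Big)}-\frac pn.$$
For large $n$ and small $\varepsilon$, reaching the target thus requires $p=\Omega(k/\varepsilon)$.

The third alternative is to maximize $\sum_{j\le p}f(x_j)$ jointly over orthonormal vectors, as in [3], [4]. No analogue of Theorem 1 holds for all its optimal solutions. Take the four points $(\pm2\sqrt p,\pm1,0,\dots,0)$ in $\mathbb R^{p+1}$, for which $R_2=0$. Here $f(x_j)=\max(2\sqrt p\,|x_{j1}|,|x_{j2}|)$. If the second entry is the larger one for $m$ indices $j$, the objective is at most
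$$2\sqrt p\sqrt{p-m}+\sqrt m\le2p.$$
The value $2p$ is attained by orthonormal vectors whose first coordinates all equal $p^{-1/2}$ and whose second coordinates vanish. This optimal solution leaves every observation at distance $1$.

## 7 Conclusion

We have shown that $L_1$-norm kernel PCA with deflation is a provable method of low-rank approximation. The main reason is that an optimal sign vector cannot be improved by re-signing the observations that carry the remaining structure. This property gives the rate $k/\sqrt\varepsilon$. The fixed-point algorithm does not always have the property and needs $\Theta(k^2/\varepsilon)$ components in the worst case, but a small number of restarts restores it.

One term is not matched by our examples. We do not show that the additive $k\log k$ in Theorem 1 is needed, so for the distance target the order $\Theta(k/\sqrt\varepsilon)$ is established when $\varepsilon\le\min\{1/200,\,1/\ln^2(3k)\}$. Our lower bounds also range over all kernel matrices, and a particular kernel in a fixed input dimension may allow faster rates.
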